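# Runtime Analysis of a Hill Climber Adjusted with Reinforcement Learning for All Auxiliary Functions of Bounded Interaction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Random Mutation Hill Climber, started from the all-zero string, with its fitness function selected by greedy Q-learning. Buzdalov, Buzdalova and Shalyto proved that it solves OneMax in $\Theta(N\log N)$ expected evaluations when the only auxiliary function is ZeroMax. We replace ZeroMax with any fixed number of arbitrary functions in which each bit interacts with a bounded number of other bits. Such functions may have exponentially many local optima, and the algorithm may get stuck forever. For fixed learning parameters, we prove that a run finds the optimum or gets stuck after $\Theta(N\log N)$ expected evaluations. It finds the optimum with at least constant probability, and it gets stuck at distance $K$ or more from the optimum with probability $O(1/N+e^{-\Omega(K)})$. Periodic restarts therefore give expected runtime $\Theta(N\log N)$ on the whole class. With one auxiliary function, a run ends after at most $2N\ln N+O(N)$ expected evaluations, a bound that ZeroMax attains. Examples show that neither the failure probability nor the restriction on interactions can be removed.**

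## I. Introduction

In the EA + RL method [2], a reinforcement learning (RL) agent decides which of several fitness functions an evolutionary algorithm (EA) optimizes next. Its first runtime analysis is due to Buzdalov, Buzdalova and Shalyto [1]. They showed that a hill climber controlled by greedy Q-learning solves OneMax in expected time $\Theta(N\log N)$ in the presence of the obstructive function ZeroMax.

The method is meant for auxiliary functions about which little is known. To our knowledge, however, its published runtime bounds all concern particular auxiliary functions.

In this paper we keep the algorithm and the target of [1] and extend its theorem to all auxiliary functions of bounded interaction. This class contains linear functions with weights of any signs, weighted MaxCut and Ising models on graphs of bounded degree, and weighted MaxSAT with bounded clause length and a bounded number of occurrences per variable. The algorithm can get stuck on such functions. We prove that a run still ends in $\Theta(N\log N)$ expected time and succeeds with at least constant probability, and that nearly all of the risk lies in the last few bits.

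## II. Previous Results and Motivation

### A. EA + RL Method

The agent is given a *target* function and several *auxiliary* functions. In each iteration it selects one of them, and the EA uses that function to compare the offspring with its parent. The agent is rewarded with the change in the target value. Only the optimum of the target is sought.

### B. Previous Results

For OneMax with ZeroMax, the expected runtime found in [1] is

$$\sum_{i=0}^{N-1}\Big(2+\frac{i}{N-i+1}+\frac{i}{N-i}\Big)=2N\ln N+O(N).\tag{1}$$

Antipov, Buzdalov and Doerr [3] obtained the bound $3.12\,eN\log N$ for the same two functions and the $(1+1)$ EA. Random exploration on this problem is studied in [4]. Specific helpful functions were analyzed for the targets XdivK [5] and Jump, the latter with restarts [6] and with a modified reward [7]. Reinforcement learning that selects mutation operators is analyzed in [10].

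The closest work is that of Buzdalova, Petrova and Buzdalov [8]. Up to renaming bit values, their problem is OneMax with two particular conflicting linear auxiliary functions, and EA + RL can get stuck on it. This was one motivation for a modified method that never accepts a loss in the target [9].

Our proofs use several known ideas. Bounding the number of steps through a sum of Q-values goes back to Koenig and Simmons [12]. A constant bound on the visits to a state is used for Jump in [6], [7], and [7] notes that a state has at most one positive Q-value. Exponential potentials in drift analysis are due to Hajek [13].

### C. Motivation

Any positive probability of getting stuck makes the expected runtime infinite. This does not tell us whether the method fails almost always or almost never. We therefore bound separately how long a run lasts and how likely it is to fail.

## III. Model Problem and Algorithm

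### A. OneMax with Local Auxiliary Functions

The target $f(x)$ is the number of ones in $x\in\{0,1\}^N$, where $N\ge2$. The auxiliary functions $g_1,\dots,g_m$ are real-valued. We write $x\oplus i$ for $x$ with bit $i$ flipped. A function $a$ *accepts* this flip if $a(x\oplus i)\ge a(x)$, and $d_a(x)$ is the number of flips it accepts at $x$. Thus $d_f(x)$ is the number of zeros in $x$.

A function $g$ is *$\kappa$-local* if there is a graph on the bit positions, with closed neighborhoods $\Gamma(i)$ of size at most $\kappa$, such that $g(x\oplus i)-g(x)$ depends only on the bits in $\Gamma(i)$. Different auxiliary functions may have different graphs. For a $\kappa$-local function,

$$|d_g(x\oplus i)-d_g(x)|\le\kappa.\tag{2}$$

Linear functions are 1-local. A sum of arbitrary terms on at most $q$ bits each, with every bit in at most $t$ terms, is $(1+t(q-1))$-local.

A *trap* of $g$ is a string $x\notin\{0^N,1^N\}$ with $d_g(x)=0$. ZeroMax has no traps. For even $N$, the 2-local function that counts the indices $i$ with $x_{2i-1}=x_{2i}$ has $2^{N/2}-2$ traps.

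### B. RMHC + Q-learning Algorithm

Algorithm 1 combines Random Mutation Hill Climber (RMHC) with greedy Q-learning. Its parameters are $\alpha,\gamma\in(0,1)$, and its *state* is the number of ones in the current string.

**Algorithm 1** RMHC + Q-learning

1. Set $x\leftarrow0^N$, and set $Q(s,a)\leftarrow0$ for all states $s$ and all $a\in\{f,g_1,\dots,g_m\}$.
2. While $f(x)<N$:
   - Let $s=f(x)$. Select $a$ uniformly among the maximizers of $Q(s,\cdot)$.
   - Choose a position $i$ uniformly. If $a$ accepts its flip, set $x\leftarrow x\oplus i$.
   - Let $s'=f(x)$, and set $Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(s'-s+\gamma\max_bQ(s',b)\big)$.

This is the standard Q-learning update [11], in exact arithmetic. The listing in [1] prints $\gamma$ next to the reward and takes the maximum in the old state. On the problem of [1], both rules lead to the same choices.

As in [1], each iteration counts as one evaluation. The run is *stuck* if $x\ne1^N$ and some function $a$ has $Q(f(x),a)>0$ and $d_a(x)=0$. We will see that a stuck run never changes its string again. Let $\tau$ be the number of iterations until the run finds the optimum or gets stuck.

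## IV. Main Result

**Theorem 1.** *Fix $m\ge1$ and $\alpha,\gamma\in(0,1)$. There are constants $c,C>0$ such that, for all $N$ and $\kappa$ and all $\kappa$-local functions $g_1,\dots,g_m$, Algorithm 1 has the following properties.*

*(i) $E[\tau]\le C\kappa N\ln N$.*

*(ii) For every $K\ge1$, the probability of getting stuck at a string with at least $K$ zeros is at most $C\kappa\,(1/N+e^{-cK/\kappa^2})$.*

*(iii) The optimum is found with probability at least $\exp(-C\kappa^2\ln(2\kappa))$.*

*(iv) If $m=1$, then $E[\tau]\le2N\ln N+C\kappa^3N$, and $c,C$ can be chosen independently of $\alpha$ and $\gamma$.*

*Proof:* We first prove a Learning Lemma, which bounds how often a state is left for arbitrary auxiliary functions. We then cut the run into short epochs. A function that would cause a long wait is unlikely to take control in an epoch, which gives (i). Next we show that the run drifts away from all traps at once, which gives (ii) and (iii). A finer count gives (iv).

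Throughout the proof, hidden constants depend only on $m$ and on the number $B$ from Lemma 2.

### A. Learning Lemma

An iteration that changes the string is a *move*, and any other iteration is *idle*. A move is a *rise* if it increases the state and a *fall* otherwise. The first rise from a state is a *record*. Put $V(s)=\max_aQ(s,a)$.

**Lemma 1.** *The following hold for arbitrary auxiliary functions.*

*(a) At all times $Q(s,f)\ge0$, and each row $Q(s,\cdot)$ has at most one positive entry. An idle iteration multiplies the selected entry by $1-\alpha(1-\gamma)\in(0,1)$. A rise makes the selected entry at least $\alpha$.*

*(b) Until the first rise from $s$, we have $V(s)=0$.*

*Proof:* Part (a) follows by induction from the update rule. The selected entry equals $V(s)\ge0$, and $f$ never receives a negative reward. Only the selected entry changes, and a positive entry is selected whenever there is one.

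For (b), we show that $V(u)\le s-u$ for all $u\le s$ until the first rise from $s$. An iteration from $u$ to $u'\le s$ produces a convex combination of $V(u)$ and $u'-u+\gamma V(u')$. By induction, both are at most $s-u$. ■

A state $s$ is *tied* if $V(s)=0$. Otherwise, the function with the positive entry is its *leader*. A fall that makes the selected entry negative is a *discard*. Lemma 1 has the following consequences.

- A discarded function is never selected in that state again. So each state has at most $m$ discards.
- A leader has moved from its state before, and it remains the leader through idle iterations. So a stuck run stays stuck, and its string is a trap.
- Once $f$ rises from $s$, it leads in $s$ forever, and the run never goes below $s$.

Let $\mathcal A$ be the set of maximizers of the current row. It contains $f$ if the state is tied, and idle iterations do not change it. Unless the run has ended, the next move is therefore uniform among the pairs $(a,i)$ such that $a\in\mathcal A$ accepts flip $i$. The expected wait for this move is

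$$\frac{|\mathcal A|\,N}{\sum_{a\in\mathcal A}d_a(x)}.\tag{3}$$

The Learning Lemma of [1] says that $f$ is selected in every state that has once been left. This fails for general auxiliary functions, because they can earn rewards. We use the following replacement.

**Lemma 2 (Learning Lemma).** *For arbitrary auxiliary functions, every state is left at most $B=54(m+1)/(\alpha(1-\gamma))^2$ times. If $m=1$, every fall is a discard, and one can take $B=3$.*

*Proof:* Fix a state $s$. Put $\varepsilon=\alpha(1-\gamma)/3$ and $w(u)=(1+\varepsilon)^{-|u-s|}$, so that $\sum_uw(u)\le3/\varepsilon$.

Consider the first $n$ moves of a run, where move $i$ goes from $s_{i-1}$ to $s_i$. Let $y_i$ and $v_i$ be the values of $V(s_{i-1})$ and $V(s_i)$ just after move $i$, and let $v_0=0$. Put $Y=\sum_{i=1}^nw(s_{i-1})y_i$.

A row changes only while the run is in its state. So $v_j$ is either zero or equal to $y_i$, where $i$ is the last earlier move that left $s_j$. Different $j$ give different $i$, and hence

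$$\sum_{j=0}^nw(s_j)v_j\le Y.\tag{4}$$

A discard has $y_i=0$. Since idle iterations do not increase $V$, every other move satisfies

$$y_i\le(1-\alpha)v_{i-1}+\alpha(s_i-s_{i-1})+\alpha\gamma v_i.$$

Let $U^+$ be the sum of $w(s_{i-1})$ over the rises, and let $U^-$ be the same sum over the falls that are not discards. Multiply the last inequality by $w(s_{i-1})$ and sum. Using (4) and $w(s_{i-1})\le(1+\varepsilon)w(s_i)$, we obtain

$$Y\le(1-\alpha)Y+\alpha(U^+-U^-)+\alpha\gamma(1+\varepsilon)Y.$$

By Lemma 1(a), $Y\ge\alpha U^+$. Therefore

$$U^+-U^-\ge(1-\gamma-\gamma\varepsilon)Y\ge2\varepsilon U^+.$$

On the other hand, the number of rises from $u$ exceeds the number of falls from $u+1$ by at most one, and at most $m$ of these falls are discards. Summing with weights $w(u)$ gives

$$U^+\le\frac{3(m+1)}{\varepsilon}+(1+\varepsilon)U^-\le\frac{3(m+1)}{\varepsilon}+(1-\varepsilon)U^+.$$

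Thus there are at most $U^+\le3(m+1)/\varepsilon^2$ rises from $s$. This holds for every $s$, and there are no more falls from $s$ than rises from $s-1$. The first claim follows.

Now let $m=1$. Suppose that some fall is not a discard, and let the first such fall be from $s$. Before it, each state has had at most one fall, and $s$ has had none. So there has been exactly one rise from $s-1$ and at most one from $s$. Each of these rises went from a tied state to an unvisited one. Hence $V(s-1)=\alpha$ and $V(s)\le\alpha$. The fall then produces an entry of at most

$$(1-\alpha)\alpha+\alpha(-1+\gamma\alpha)=-\alpha^2(1-\gamma)<0,$$

a contradiction. So every state has at most one fall and two rises. ■

By Lemma 2 and (3), arbitrary auxiliary functions satisfy

$$E[\tau]\le B(m+1)N^2.\tag{5}$$

In particular, the run ends almost surely.

### B. Epochs

Cut the run after every record made by $f$, and call the pieces *epochs*. The last epoch ends at time $\tau$. Every epoch contains a move, and the starting states of the epochs strictly increase.

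When an epoch starts in state $s$, the rows $s,s+1,\dots$ are zero, and $f$ leads in $s-1$ if $s>0$. So an auxiliary function can lead in the current state only if that state is at least $s$ and the function has already moved in this epoch.

By Lemma 1(b), records are made from tied states. There $f$ is selectable and accepts every rise. Given that the next move is a record, it is thus made by $f$ with probability at least $1/(m+1)$. Hence, conditionally on any history,

$$\Pr[\text{the next }j\text{ records occur and none is made by }f]\le\Big(\frac m{m+1}\Big)^j.\tag{6}$$

In statements about one epoch, we condition on the history at its start. We write $x$ for its starting string, $k$ for the number of zeros in $x$, and $n$ for its number of moves. The notation $E[Z;\mathcal E]$ means $E[Z\mathbf 1_{\mathcal E}]$.

**Lemma 3.** *There is a constant $\lambda>0$ such that $E[e^{2\lambda n}]=O(1)$ and, for every $\kappa$-local auxiliary function $g$,*

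$$E\big[e^{2\lambda n};\ g\text{ moves in the epoch}\big]=O\Big(\frac{d_g(x)+\kappa}{k}\Big).$$

*Proof:* Suppose that the epoch started in $s$ and has made $t$ moves. Let $h$ be the number of further records made in it by auxiliary functions. The epoch leaves only states between $s-1$ and $s+t+h$, so $n\le B(t+h+2)$.

Choose $\mu>0$ with $e^{\mu B}m/(m+1)<1$. By (6), for $0\le\nu\le\mu$,

$$E[e^{\nu n}\mid\text{history up to move }t]=O(e^{\nu Bt}).\tag{7}$$

Put $\lambda=\mu/(4B)$. Taking $t=0$ in (7) gives the first claim, and also $\Pr[n\ge t]=O(e^{-\mu t})$ for all $t$.

The first move of $g$ in the epoch is made from a tied state. If the epoch continues after $t$ moves, the current string has at least $\max(1,k-t)\ge k/(t+1)$ zeros. By (2), $g$ accepts at most $d_g(x)+\kappa t$ flips there. So, given this history, move $t+1$ is the first move of $g$ with probability at most $(d_g(x)+\kappa t)(t+1)/k$.

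Applying (7) after that move, we bound the required expectation by

$$\sum_{t\ge0}O(e^{-\mu t})\,\frac{(d_g(x)+\kappa t)(t+1)}k\,O(e^{\mu(t+1)/2})=O\Big(\frac{d_g(x)+\kappa}k\Big).\qquad■$$

### C. Runtime Analysis

We prove (i). For $t<n$, let $\ell_t$ be the value of (3) after $t$ moves of an epoch. The history up to move $t$ determines whether $t<n$, so the expected duration of the epoch is $E[\sum_{t<n}\ell_t]$.

If the state is tied or $f$ leads, then $\ell_t\le(m+1)N(t+1)/k$. By Lemma 3, these terms contribute $O(N/k)$.

Suppose that an auxiliary function $g$ leads, and let $x'$ be the current string. Since $d_g(x')\ge1$, inequality (2) gives

$$d_g(x)+\kappa\le d_g(x')+\kappa(t+1)\le\kappa(t+2)\,d_g(x').$$

Here $\ell_t=N/d_g(x')$, and $g$ has already moved in the epoch. By Lemma 3, these terms contribute at most

$$\frac{\kappa N}{d_g(x)+\kappa}\,E\big[n(n+1);\ g\text{ moves in the epoch}\big]=O\Big(\frac{\kappa N}k\Big).$$

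Different epochs have different values of $k$. Summing over the epochs gives $E[\tau]=O(\kappa N\ln N)$.

### D. Drift Away from Traps

Fix an auxiliary function $g$ and its graph. Let $\Phi(x)$ be the largest size of a set of positions whose flips $g$ accepts at $x$ and whose neighborhoods $\Gamma(\cdot)$ are pairwise disjoint. Then $\Phi(x)=0$ exactly when $d_g(x)=0$.

**Lemma 4.** *For every string $x$, each flip changes $\Phi$ by at most one, and all but at most $\kappa^2\Phi(x)$ flips increase it.*

*Proof:* Let $J$ be a set attaining $\Phi(x)$. A position $i$ lies in $\Gamma(j)$ for at most one $j\in J$, and the other members of $J$ are still accepted at $x\oplus i$. So $\Phi(x\oplus i)\ge\Phi(x)-1$. Exchanging $x$ and $x\oplus i$ completes the first claim.

At most $\kappa^2|J|$ positions $i$ have $\Gamma(i)\cap\Gamma(j)\ne\emptyset$ for some $j\in J$. Take any other position $i$. By maximality of $J$, its flip is rejected at $x$, so the reverse flip is accepted at $x\oplus i$. The set $J\cup\{i\}$ then shows that $\Phi(x\oplus i)>\Phi(x)$. ■

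The next lemma shows that the auxiliary functions cannot steer the run onto the few exceptional flips.

**Lemma 5.** *For every constant $\theta>0$ there is a constant $\delta>0$ with the following property. If an epoch starts with $\kappa^2(\Phi(x)+1)\le\delta k$, then with probability at least $1-\theta$ all its moves increase $\Phi$.*

*Proof:* By Lemma 3, there is a constant integer $R\ge1$ with $\Pr[n>R]\le\theta/3$.

For $\eta\in(0,1)$, call an auxiliary function $a$ *slow* if $d_a(x)<\eta k$. Since $\kappa\le\delta k$, Lemma 3 shows that some slow function moves in the epoch with probability $O(\eta+\delta)$. Fix $\eta$ so that this is at most $\theta/3$ whenever $\delta\le\eta$.

Let $\delta\le\eta/(2R)$. Before each of the first $R$ moves, every function that is not slow, including $f$, accepts at least $\eta k-\kappa R\ge\eta k/2$ flips. By Lemma 4, at most $\kappa^2(\Phi(x)+R)\le R\delta k$ flips fail to increase $\Phi$.

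Given the function that moves, the flip is uniform among those it accepts. So the probability that one of the first $R$ moves is made by a function that is not slow, and fails to increase $\Phi$, is at most $2R^2\delta/\eta$. This is at most $\theta/3$ for small enough $\delta$. ■

**Proof of (ii).** We may assume $K\ge\max(\kappa^2,2/\lambda)$, since for smaller $K$ the bound exceeds one when $C$ is large.

Let epoch $j$ start at a string $x_j$ with $k_j$ zeros. Call the epoch *relevant* if it exists and $k_j\ge K$. Put

$$Z_j=e^{-\lambda\Phi(x_j)}/k_j$$

for relevant epochs, and $Z_j=0$ otherwise. Note that $Z_1\le1/N$.

Suppose that epoch $j$ is relevant and has $n$ moves. If epoch $j+1$ is also relevant, then $k_j/k_{j+1}\le1+n/K\le e^{\lambda n/2}$. So in all cases $Z_{j+1}\le e^{3\lambda n/2}Z_j$. If all moves of the epoch increase $\Phi$, then $Z_{j+1}\le e^{-\lambda/2}Z_j$.

Under the hypothesis of Lemma 5, Hölder's inequality and Lemma 3 therefore give

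$$E[Z_{j+1}\mid\text{history}]\le\big(e^{-\lambda/2}+O(\theta^{1/4})\big)Z_j.$$

Fix $\theta$ so that the factor is at most a constant $\rho<1$, and put $c=\lambda\delta$.

If the hypothesis of Lemma 5 fails, then $Z_j=O(e^{-ck_j/\kappa^2}/k_j)$, and the conditional expectation of $Z_{j+1}$ is $O(Z_j)$ by Lemma 3. So for every relevant epoch,

$$E[Z_{j+1}\mid\text{history}]\le\rho Z_j+O\big(e^{-ck_j/\kappa^2}/k_j\big).$$

If epoch $j$ is not relevant, then $Z_{j+1}=0$. There are at most $N$ epochs and the $k_j$ are distinct. Summing over $j$ and using $K\ge\kappa^2$ yields

$$\sum_jE[Z_j]=O\Big(\frac1N+\sum_{k\ge K}\frac{e^{-ck/\kappa^2}}k\Big)=O\Big(\frac1N+e^{-cK/\kappa^2}\Big).\tag{8}$$

Suppose that in epoch $j$ the run gets stuck with leader $g$ and at least $K$ zeros. Then the epoch is relevant, and $g$ has moved in it. Both $\Phi$ and $d_g$ have dropped to zero, so $n\ge\Phi(x_j)$ and $n\ge d_g(x_j)/\kappa$. By Lemma 3 and Markov's inequality, this has conditional probability at most

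$$e^{-\lambda\Phi(x_j)}\,e^{-\lambda d_g(x_j)/\kappa}\cdot O\Big(\frac{d_g(x_j)+\kappa}{k_j}\Big)=O(\kappa Z_j).$$

Summing by (8), and then over the $m$ choices of $g$, proves (ii).

**Proof of (iii).** Consider an epoch that starts in state $s$ with $k$ zeros. Until its first record, the run is in the tied state $s$ or in the state $s-1$, where $f$ leads. It cannot get stuck in either, so the record occurs almost surely. With probability at least $1/(m+1)$ it is made by $f$. By induction on $k$, the optimum is found from the start of this epoch with probability at least $(m+1)^{-k}$.

Put $K=\lceil C'\kappa^2\ln(2\kappa)\rceil$ for a large constant $C'$. If $N\le2K$, apply the last bound to the first epoch.

Otherwise, the bound in (ii) is at most $1/4$. So with probability at least $3/4$, the run makes records from all the states with $2K,\dots,K+1$ zeros. By (6), the probability that these records all occur and none is made by $f$ is at most $1/4$. Thus with probability at least $1/2$, some epoch starts with at most $2K$ zeros. The optimum is found with probability at least $\frac12(m+1)^{-2K}$, which proves (iii).

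### E. One Auxiliary Function

We prove (iv). Let $m=1$ and $g=g_1$. Since $B=3$, no constant above depends on $\alpha$ or $\gamma$.

For a state $s<N$, put $k=N-s$ and define three indicators:

- $A_s=1$ if the first move from $s$ is made by $f$;
- $G_s=1$ if the first move from $s$ is a rise made by $g$;
- $F_s=1$ if the run ever falls from $s$.

We set $F_N=0$. Clearly $A_s+F_s\le1$. The iterations in $s$ are of three kinds.

1. *Those that select $f$.* Each is a rise with probability $k/N$, and $f$ makes at most $1+F_{s+1}-G_s$ rises from $s$. Their expected number is at most $(N/k)E[1+F_{s+1}-G_s]$.
2. *Those that select $g$, up to and including the first move from $s$.* Both functions are equally likely in this period. Their expected number thus equals that of the selections of $f$ in the period, which is $(N/k)E[A_s]$.
3. *Later ones that select $g$.* Every fall is a discard, so these occur only if $G_s=F_{s+1}=1$, and only in the visit that follows the fall from $s+1$. Let $W_s$ be their number, with $W_s=0$ if the run is stuck on returning to $s$.

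Since $N/k$ increases with $s$ and $F_N=0$, replacing $F_{s+1}$ with $F_s$ can only increase the sum over $s$. Hence

$$E[\tau]\le2\sum_{k=1}^N\frac Nk+\sum_{s<N}\Big(E[W_s]-\frac NkE[G_s]\Big).\tag{9}$$

Let $x$ and $y$ be the strings at the first arrivals in $s$ and $s+1$. Condition on a history up to the arrival at $y$ in which $G_s=1$, and put $d=d_g(y)$. If $k=1$ or $d=0$, then $W_s=0$. Otherwise, a return to $s$ requires that $g$ makes the first move from $s+1$. This has probability $d/(d+k-1)\le d/k$.

Condition on that move too. Let $n'$ be the number of moves from $y$ until the return to $s$, with $n'=0$ if there is no return. None of these moves is a record made by $f$. So $n'\le3(h+2)$, where $h$ has the tail (6), and $n'$ has second moment $O(1)$.

If the run returns to a string $x'$ with $d'=d_g(x')\ge1$, the expected length of the visit is $N/d'$. By (2), $d\le d'+\kappa n'\le(1+\kappa n')d'$, and so

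$$\frac d{d'}\le1+\frac{\kappa n'}{d'}\le1+\frac{\kappa n'(1+\kappa n')}d.$$

Also $d_g(x)\le d+\kappa\le2\kappa d$. The expectation of $W_s$, given the history up to $y$, is therefore at most

$$\frac Nk\Big(1+\frac{O(\kappa^2)}d\Big)\le\frac Nk\Big(1+\frac{O(\kappa^3)}{d_g(x)}\Big).$$

Given the history up to the arrival at $x$, the event $G_s=1$ has probability at most $d_g(x)/k$. Thus

$$E[W_s]\le\frac NkE[G_s]+O\Big(\frac{\kappa^3N}{k^2}\Big).$$

Substituting this into (9) proves (iv) and completes the proof of Theorem 1. ■

**Corollary 1.** *Fix $m,\kappa,\alpha,\gamma$, and let the auxiliary functions be $\kappa$-local.*

*(a) $N\ln N-O(N)\le E[\tau]=O(N\log N)$. If there are no traps, the optimum is found in expected time $\Theta(N\log N)$.*

*(b) Suppose that the string and the Q-table are reset every $\lceil C''N\ln N\rceil$ iterations, for a sufficiently large constant $C''$. Then the optimum is found in expected time $\Theta(N\log N)$, whatever the traps are.*

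*(c) If every auxiliary function accepts $\Omega(N)$ flips of $1^N$, a single run finds the optimum with probability $1-O(1/N)$.*

*Proof:* (a) An iteration in the state with $k$ zeros is a rise with probability at most $k/N$. By (ii), the run rises from this state with probability $1-O(1/N+e^{-ck/\kappa^2})$. The expected time spent there before $\tau$ is at least $N/k$ times this probability. Summing over $k$ gives the lower bound, and (i) gives the upper bound.

(b) Let $q$ be the constant lower bound in (iii). By (i) and Markov's inequality, $\tau$ exceeds the period with probability at most $q/2$ when $C''$ is large. So each period succeeds with probability at least $q/2$. The lower bound is the coupon collector bound, since every position must be chosen at least once.

(c) By (2), every trap has $\Omega(N)$ zeros. Apply (ii). ■

The theorem of [1] is the case of part (a) in which $m=\kappa=1$ and $g_1$ is ZeroMax. By (1), the constant 2 in Theorem 1(iv) is optimal.

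## V. On the Limits of the Main Result

We first show that, even for one linear function, the success probability need not tend to one. The same example shows that the failure probability need not decay faster than exponentially in the distance from the trap to the optimum.

**Proposition 1.** *Let $2\le D\le N/3$, and let the only auxiliary function be $g(x)=\sum_{i>D}x_i-\sum_{i\le D}x_i$. The run gets stuck at $0^D1^{N-D}$ with probability at least $e^{-O(D)}$.*

*Proof:* Call the first $D$ positions *special* and the others *normal*. The only trap has $D$ zeros, so the run reaches the state with $3D$ zeros. From its first arrival there, consider the following moves.

1. If all special bits are zero, $f$ rises on one of them.
2. While fewer than $D-1$ special bits are zero: $f$ rises on a normal bit into an unvisited state, $g$ falls on a special bit, and $f$ rises on a normal bit.
3. The function $f$ rises on normal bits until one normal zero remains.
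4. The function $g$ rises on that zero, and then falls on the last special one.

Step 3 ends in a previously unvisited state with $D$ zeros. Step 4 makes $g$ the leader there and returns to that state at the trap.

Throughout these steps $d_f+d_g\le7D$. So a move that can be made on $j$ positions has probability at least $j/(7D)$. Steps 1 and 2 contain at most $2D$ rises, each with $j\ge D$. The falls have distinct values $j\le D$, and the rises in steps 3 and 4 have distinct values $j\le3D$. The whole sequence has probability at least

$$7^{-2D}\cdot\frac{D!}{(7D)^D}\cdot\frac{(3D)!}{(7D)^{3D}}=e^{-O(D)}.\qquad■$$

Without the bound on interactions, both the constant success probability and the $O(N\log N)$ bound fail.

**Proposition 2.** *Let $m=1$. For all large $N$, there is an auxiliary function for which the optimum is found with probability $e^{-\Omega(N)}$. There is also one without traps for which the expected runtime is $\Theta(N^2)$, matching (5).*

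*Proof:* Take disjoint sets of positions $I_1,I_2$, each of size at least $N/2-1$. Let $g(x)\in\{0,1,2\}$ be the sum of the parities of $x$ on $I_1$ and on $I_2$.

Consider the first arrival in a state $u\in[0.1N,0.4N]$ that is divisible by four. Both sets contain $\Omega(N)$ zeros, and one of them, say $I_2$, contains $\Omega(N)$ ones. Suppose that the next moves are at most two rises by $f$ that make both parities zero, a rise by $g$ in $I_1$, and a fall by $g$ in $I_2$.

Each of these moves leaves a state for the first time and can be made on $\Omega(N)$ positions. So the sequence has conditional probability $\Omega(1)$. It stays below $u+4$, and it ends at a string with $g=2$ in a state where $g$ leads.

If $I_1\cup I_2$ contains all positions, the run is now stuck. There are $\Omega(N)$ choices of $u$, which gives the first claim.

If exactly one position is omitted, then $g$ always accepts its flip, so there are no traps. The string reached has $d_g=1$, and the run waits there for $N$ iterations in expectation. Summing over $u$ gives $\Omega(N^2)$, and (5) gives the upper bound. ■

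## VI. Conclusion

We extended the $\Theta(N\log N)$ analysis of RMHC with greedy Q-learning on OneMax from ZeroMax to any fixed number of auxiliary functions of bounded interaction, for fixed learning parameters. A run ends in $\Theta(N\log N)$ expected time and succeeds with at least constant probability, so restarts give the same order of runtime on the whole class. Among single auxiliary functions in this class, ZeroMax gives asymptotically the longest runs.

We do not claim that the dependence on $\kappa$ in Theorem 1 is optimal. It also remains open whether a similar theorem holds for the $(1+1)$ EA. There a fall can jump over a state in which the target leads, so the division into epochs no longer applies.
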